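\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{The Computational Price of Risk Aversion on Positive Cones with Poisson and Inverse-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

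\begin{abstract}
We study how hard it is to solve time-average entropic-risk control problems on proper cones. The dynamics are linear, the stage cost is linear and strictly positive, minimization over the input preserves linearity, and the disturbances are Poisson or inverse Gaussian with affine means. For positive systems, the risk-neutral problem is a linear program. We show that the risk-averse optimal cost can have exponentially many jumps as a function of the risk parameter, and that deciding whether it is finite is NP-hard, already with one scalar disturbance. Approximation becomes possible when the risk parameter may be lowered by a factor $1+\eps$. We give an algorithm that either certifies that a prescribed cost budget cannot be met or returns a stationary policy that meets it at the lowered parameter. With $n_w$ disturbances, it solves $O(n_w\eps^{-1/2})$ conic programs of risk-neutral form, up to a logarithmic factor. For positive systems, its running time is $\eps^{-1/2}$ times a polynomial in the input length. Under the strong exponential time hypothesis, no algorithm has a smaller exponent.
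\end{abstract}

\section{Introduction}

Optimal control of positive linear systems with linear costs reduces to linear programming \cite{Rantzer,LiRantzer}. Pates and Rantzer \cite{PatesRantzer} extended this reduction to proper cones, where it also covers the linear-quadratic regulator. Recently, Al Ahdab and Leth \cite{Source} added stochastic disturbances and the entropic-risk criterion with parameter $\theta$. They characterize the optimal time-average cost by the smallest fixed point of a map on the dual cone. For $\theta\leq0$, under an observability condition, they obtain this fixed point from one convex program. For $\theta>0$, their program is convex when the map is convex, and they leave further tractable formulations to future work.

There is a reason to expect such formulations. In the linear-quadratic-Gaussian setting, risk aversion leads to an $H_\infty$ problem \cite{GloverDoyle}, which is described by linear matrix inequalities \cite{GahinetApkarian}. Moreover, the risk-averse problems of \cite{Source} keep their affine value functions and explicit feedback laws. We therefore ask how much computation risk aversion costs on a cone, compared with risk neutrality. For the Poisson and inverse-Gaussian positive systems of \cite{Source}, the answer is a factor of order $\eps^{-1/2}$, where $\eps$ is the relative tolerance in $\theta$. This holds up to polynomial factors in the input length, and the lower bound assumes the strong exponential time hypothesis (SETH).

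The complexity of entropic risk on finite state spaces is studied in \cite{Akian,Baier}, and mean-variance optimization is shown to be NP-hard in \cite{MannorTsitsiklis}. The work closest to ours concerns branching decision processes, whose Bellman equations combine minima with polynomials having nonnegative coefficients. Newton methods for such equations are given in \cite{EGKS}, without a bound on the length of their initial phase. If the coefficients of each polynomial sum to at most one, the least solution can be approximated in polynomial time \cite{ESY}. Without this restriction, its finiteness is known to be hard for the arithmetic problem PosSLP \cite{SEY}. NP-hardness is known for equations with minima and nonnegative coefficients when the unknowns may be negative \cite{Chatterjee}, and for quadratic programs with one negative eigenvalue \cite{PardalosVavasis}. Neither result applies directly here, because our equations are monotone and their unknowns and constants are nonnegative. For quadratic programs with $k$ negative eigenvalues, the approximation scheme of \cite{Vavasis} has a cost proportional to $\eps^{-k/2}$. In our problem, each disturbance contributes a nonconvex term, but the number of convex programs grows only linearly with their number.

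Our contributions, under Assumption~\ref{ass:main} below, are the following.
\begin{enumerate}
\item[(i)] On any proper cone, we test a cost budget with tolerance $\eps$ in the risk parameter, and construct a policy, using $O(n_w\eps^{-1/2})$ conic programs up to a logarithmic factor (Theorem~\ref{thm:algorithm}). For positive systems, we bound the bit complexity (Corollary~\ref{cor:time}).
\item[(ii)] We construct positive systems with $O(k)$ states and one disturbance whose optimal cost has at least $2^k-1$ jumps between finite values (Corollary~\ref{cor:jumps}).
\item[(iii)] For positive systems with one disturbance, we prove that finiteness of the optimal cost is NP-hard and that, under SETH, the exponent $1/2$ is optimal (Theorem~\ref{thm:hardness}).
\item[(iv)] We deduce NP-hardness for monotone min-polynomial equations with a single nonlinear monomial (Corollary~\ref{cor:mps}).
\end{enumerate}

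Several tools come from earlier work. The algorithm combines strategy iteration for least fixed points, as in \cite{GawlitzaSeidl}, with polygonal approximation of convex functions, as in \cite{Rote}. The lower bound uses the fact that a small circuit of extrema and nonnegative sums can have exponentially many linear pieces. This appears for Newton polygons in \cite{HrubesYehudayoff} and for approximations of the parabola in \cite{Hundrieser}. We encode truth assignments by residues modulo primes, following \cite{StockmeyerMeyer}.

\section{Notation and Preliminaries}

A cone $\mathcal K$ is proper if it is closed, convex, and pointed, with $\inte\mathcal K\neq\varnothing$. Its dual $\mathcal K^\ast$ is then proper too. We use three standard facts. First, $\inte\mathcal K+\mathcal K\subseteq\inte\mathcal K$. Second, if $\xi\in\inte\mathcal K$ and $v$ is any vector, then $C\xi-v\in\mathcal K$ for all large $C$. Third, for such $\xi$, the ratio $\xi^\top\lambda/\|\lambda\|$ has a positive lower bound on $\mathcal K^\ast\setminus\{0\}$. The symbols $\leq$ and $|\cdot|$ act entrywise on vectors, and $\min\varnothing=\infty$.

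For $\theta>0$, the entropic risk of a nonnegative random variable $\mathsf y$ is $\cR_\theta(\mathsf y):=\theta^{-1}\log\mathbb E[e^{\theta\mathsf y}]\in[0,\infty]$. It is nondecreasing in $\mathsf y$ and in $\theta$, and its conditional version has the tower property.

Running times refer to Turing machines, with rational data written in binary. SETH \cite{ImpagliazzoPaturi} asserts that, for every $\gamma<1$, there is a $k$ such that satisfiability of $k$-CNF formulas in $n$ variables cannot be decided in time $O(2^{\gamma n})$.

\section{Problem Formulation}

In this section, we specify the systems, recall the results that we need from \cite{Source}, and state the computational problem.

\subsection{Problem Setup and Assumptions}

The state lies in a proper cone $\cX\subseteq\R^{n_x}$. The input sets $\mathcal U(x)\subseteq\R^{n_u}$ are nonempty, and $\cP:=\{(x,u):x\in\cX,\ u\in\mathcal U(x)\}$ is a proper cone. We write $\preceq$ for the order induced by $\cX^\ast$ on $\R^{n_x}$ and for the order induced by $\cP^\ast$ on $\R^{n_x+n_u}$. With $\mathsf p_t=(\mathsf x_t,\mathsf u_t)$, the stage cost is $c^\top\mathsf p_t$ and the dynamics are
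\[
\mathsf x_{t+1}=L\mathsf p_t+\sum_{j=1}^{n_w}F_j\mathsf w_t^{(j)} .
\]
Given the past, the scalars $\mathsf w_t^{(j)}$ are independent, with means $\mu_j=\bar w_j+W_j^\top\mathsf p_t$. Each is either Poisson or inverse Gaussian (IG) with shape $\mu_j^2$. The shape $2\kappa\mu_j^2$ used in \cite{Source} reduces to this one when the disturbance is multiplied by $2\kappa$.

\begin{assumption}\label{ass:main}
We have $L\cP\subseteq\cX$ and $c\in\inte\cP^\ast$. For every $j$, we have $F_j\in\cX\setminus\{0\}$, $W_j\in\cP^\ast$, and $\bar w_j>0$. For every $q\in\cP^\ast$, there is a vector $G(q)$ such that
\begin{equation}\label{eq:G}
\min_{u\in\mathcal U(x)}q^\top(x,u)=G(q)^\top x,\qquad x\in\cX,
\end{equation}
and a Borel decision rule $a(\cdot\,;q)$ attains the minimum.
\end{assumption}

This assumption is in force throughout. The map $G:\cP^\ast\to\cX^\ast$ is order preserving and positively homogeneous. It is continuous on $\inte\cP^\ast$, since the left-hand side of \eqref{eq:G} is concave in $q$. For $q\in\cP^\ast$, \eqref{eq:G} gives
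\begin{equation}\label{eq:adjoint}
\lambda\preceq G(q)\iff(\lambda,0)\preceq q,
\qquad\quad
q-(\lambda,0)\in\inte\cP^\ast\ \Longrightarrow\ G(q)-\lambda\in\inte\cX^\ast ,
\end{equation}
where the second statement follows from the first by perturbing $\lambda$. In particular, $\eta:=G(c)\in\inte\cX^\ast$.

\begin{example}\label{ex:positive}
By a \emph{positive system} we mean the case $\cX=\R_{\geq0}^{n_x}$ and $\mathcal U(x)=\{u:|u|\leq Ex\}$, where $E\geq0$ has no zero row. Then $G(q)=q_x-E^\top|q_u|$ for $q=(q_x,q_u)$. This is the first example of \cite[Sec.~III-A]{Source}, with strictly positive costs. The second-order-cone example of that section is also covered when its cost is strictly positive, because its disturbance is a sum of independent Poisson variables along fixed directions. Property \eqref{eq:G} also holds for the input sets on the positive-semidefinite cone in \cite[Sec.~VI-A]{Source}, but we do not treat the Wishart disturbances used there.
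\end{example}

The log moment-generating function of $\mathsf w^{(j)}$ is $\mu_j\psi_j$, where
\[
\psi_j(z)=e^z-1\quad\text{(Poisson)},\qquad
\psi_j(z)=1-\sqrt{1-2z}\quad\text{(IG)},
\]
and $\psi_j(z)=\infty$ for $z>1/2$ in the IG case. Set $\psi_{j,\theta}(z):=\psi_j(\theta z)/\theta$. Let $\mathcal D_\theta$ be the closed set of $\lambda\in\cX^\ast$ for which all $\psi_{j,\theta}(F_j^\top\lambda)$ are finite. On this set,
\begin{equation}\label{eq:onestep}
\cR_\theta\bigl(c^\top p+\lambda^\top\mathsf x_{t+1}\mid\mathsf p_t=p\bigr)=\Gamma_\theta(\lambda)+q_\theta(\lambda)^\top p,
\end{equation}
where
\[
\Gamma_\theta(\lambda):=\sum_j\bar w_j\psi_{j,\theta}(F_j^\top\lambda),\qquad
q_\theta(\lambda):=c+L^\top\lambda+\sum_jW_j\psi_{j,\theta}(F_j^\top\lambda).
\]
Thus the affine Bellman property of \cite{Source} holds with the continuous maps $\Gamma_\theta$ and $\Phi_\theta:=G\circ q_\theta$. We call $\lambda\in\mathcal D_\theta$ a \emph{supersolution} if $\Phi_\theta(\lambda)\preceq\lambda$.

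\subsection{The Optimal Cost and Its Approximation}

A policy $\pi$ is a sequence of admissible Borel decision rules. Its time-average cost from $\mathsf x_0=x$ is
\[
J_\theta^\pi(x):=\limsup_{N\to\infty}\frac1N\cR_\theta\Bigl(\sum_{t<N}c^\top\mathsf p_t\Bigr),
\]
and $J_\theta^\star(x):=\inf_\pi J_\theta^\pi(x)$. We use two results from \cite[Secs.~III-B and III-C]{Source}.
\begin{enumerate}
\item[(F1)] Let $\lambda_0=0$, and let $\lambda_{N+1}=\Phi_\theta(\lambda_N)$ as long as $\lambda_N\in\mathcal D_\theta$. The iterates are nondecreasing. Whenever $\lambda_N$ is defined, the optimal $N$-stage cost is $\sum_{k<N}\Gamma_\theta(\lambda_k)+\lambda_N^\top x$.
\item[(F2)] If a supersolution exists, there is a smallest one, $\lambda_\star$. It is a fixed point of $\Phi_\theta$, and $J_\theta^\star(x)=\Gamma_\theta(\lambda_\star)$ for all $x\in\cX$.
\end{enumerate}
Define $\rho_\star(\theta):=\Gamma_\theta(\lambda_\star)$ if a supersolution exists, and $\rho_\star(\theta):=\infty$ otherwise. The following converse to (F2) shows that $\rho_\star$ is the optimal cost in both cases.

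\begin{proposition}\label{prop:converse}
We have $\rho_\star(\theta)=\sup_{x\in\cX}J_\theta^\star(x)$. If the noise-free system $x_{t+1}=Lp_t$ can be controlled with finite total cost from every state, then $J_\theta^\star(x)=\rho_\star(\theta)$ for every $x\in\cX$.
\end{proposition}

The Appendix contains the proof. It follows that $\rho_\star$ is nondecreasing, so the next problem always has a correct answer.

\begin{problem}\label{prob:gap}
Given a system, a risk parameter $\theta>0$, a budget $R>0$, and a tolerance $\eps\in(0,1]$, return a true statement among
\[
\rho_\star(\theta)>R
\qquad\text{and}\qquad
\rho_\star\bigl(\theta/(1+\eps)\bigr)\leq R .
\]
\end{problem}

This is the test needed in a bisection for the largest risk parameter that the budget allows. For positive systems with rational data, $B$ denotes the bit length of the entire input, including $\theta$, $R$, and $\eps$.

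\section{Approximation by Risk-Neutral Programs}

In this section, we solve Problem~\ref{prob:gap} by repeatedly increasing the means of the disturbances. Throughout, $\theta':=\theta/(1+\eps)$.

\subsection{Discretization of the Rate Function}

The convex conjugate of $\psi_j$ is $\cI_j(d)=d\log d-d+1$ in the Poisson case and $\cI_j(d)=(d-1)^2/(2d)$ in the IG case. As in the infsup formulation of \cite[Sec.~V]{Source}, for every $\theta>0$,
\begin{equation}\label{eq:fenchel}
\psi_{j,\theta}(z)\geq dz-\cI_j(d)/\theta,\qquad\text{with equality if }d=\psi_j'(\theta z).
\end{equation}
Let $\tau$ be the power of two with $\sqrt\eps/2<\tau\leq\sqrt\eps$, and define
\begin{gather}
K:=\left\lceil\log_2\max_j\max\Bigl\{\frac2\tau,\ \frac{\theta R}{\bar w_j},\ \frac{2}{\theta F_j^\top\eta}\Bigr\}\right\rceil,\label{eq:K}\\
D:=\{1\}\cup\bigl\{1+2^i(1+k\tau):\ i,k\in\mathbb Z,\ -K\leq i<K,\ 0\leq k\leq1/\tau\bigr\}.\nonumber
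\end{gather}
Then $|D|-1=2K/\tau+1\leq5K/\sqrt\eps$. For $d\in D$, choose rational numbers $\hat\cI_j(d)$ with $\cI_j(d)\leq\hat\cI_j(d)\leq(1+\eps/4)\cI_j(d)$, and set
\[
h_j(d,z):=dz-\hat\cI_j(d)/\theta,\qquad \hat\psi_j(z):=\max_{d\in D}h_j(d,z).
\]
The function $\hat\psi_j$ is increasing, and \eqref{eq:fenchel} gives $z\leq\hat\psi_j(z)\leq\psi_{j,\theta}(z)$ for $z\geq0$.

\begin{lemma}\label{lem:sandwich}
Let $z\geq F_j^\top\eta$ and $\bar w_j\hat\psi_j(z)\leq R$. In the IG case, suppose also that $\theta z\leq1/2$. Then $\psi_{j,\theta'}(z)\leq\hat\psi_j(z)$.
\end{lemma}
\begin{proof}
We omit the index $j$. We first prove the conclusion for every $z$ such that $d:=\psi'(\theta'z)$ lies in $[1+2^{-K},1+2^K]$. Write $d=sd_1+(1-s)d_2$, where $s\in[0,1]$ and $1<d_1<d_2$ are consecutive elements of $D$. Then $d_2-d_1\leq\tau(d_1-1)$. In both models, $\cI(1)=\cI'(1)=0$, and $\cI''$ is positive and decreasing. Hence $\cI(d)\geq\cI(d_1)\geq(d_1-1)^2\cI''(d_1)/2$. The error bound for linear interpolation gives
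\[
s\cI(d_1)+(1-s)\cI(d_2)-\cI(d)\leq\tfrac18(d_2-d_1)^2\cI''(d_1)\leq\tfrac\eps4\cI(d).
\]
Since $(1+\eps/4)^2\leq1+\eps$, it follows that
\[
\hat\psi(z)\geq sh(d_1,z)+(1-s)h(d_2,z)\geq dz-\cI(d)/\theta'=\psi_{\theta'}(z).
\]

It remains to show that the hypotheses put $d$ in this interval. In both models, $d\geq1+\theta'z\geq1+\theta F^\top\eta/2\geq1+2^{-K}$. In the IG case, $d=(1-2\theta'z)^{-1/2}\leq\sqrt{(1+\eps)/\eps}\leq2/\tau\leq2^K$. In the Poisson case, suppose that $d>1+2^K$, and choose $z_0<z$ with $e^{\theta'z_0}=1+2^K$. The first part gives $\hat\psi(z)\geq\hat\psi(z_0)\geq2^K/\theta'>R/\bar w$, a contradiction.
\end{proof}

\subsection{The Convex Subproblem}

Fix $\xi\in\inte\cX$. For $\mathbf d=(d_1,\ldots,d_{n_w})\in D^{n_w}$, define the order-preserving affine map
\[
\hat q_{\mathbf d}(\lambda):=c+L^\top\lambda+\sum_jW_jh_j(d_j,F_j^\top\lambda),
\]
and consider the conic program
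\begin{equation}\label{eq:program}
\sup\bigl\{\xi^\top\lambda:\ \lambda\in\cX^\ast,\ \hat q_{\mathbf d}(\lambda)-(\lambda,0)\in\cP^\ast\bigr\}.
\end{equation}
It has the form of the risk-neutral program in \cite{PatesRantzer} and \cite[Sec.~IV-B]{Source}, with the $j$th mean multiplied by $d_j$. However, its cost vector $c-\theta^{-1}\sum_j\hat\cI_j(d_j)W_j$ may lie outside $\cP^\ast$. The next lemma replaces positivity of the cost by strict feasibility. We call $v\in\cX^\ast$ \emph{strictly feasible} if $\hat q_{\mathbf d}(v)-(v,0)\in\inte\cP^\ast$. For such $v$ and every $\lambda\succeq v$, we have $\hat q_{\mathbf d}(\lambda)\succeq(v,0)\succeq0$, so $G(\hat q_{\mathbf d}(\lambda))$ is defined.

\begin{lemma}\label{lem:comparison}
Let $v$ be strictly feasible for \eqref{eq:program}.
\begin{enumerate}
\item[(i)] If $\bar\lambda\succeq v$ and $G(\hat q_{\mathbf d}(\bar\lambda))\preceq\bar\lambda$, then every feasible $\lambda$ satisfies $\lambda\preceq\bar\lambda$.
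\item[(ii)] If the supremum is finite, there is a unique maximizer $\hat\lambda$. It is the greatest feasible point, and $\hat\lambda=G(\hat q_{\mathbf d}(\hat\lambda))$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $s$ be the largest number in $[0,1]$ such that $v_s:=(1-s)v+s\lambda\preceq\bar\lambda$. If $s<1$, then $v_s$ is strictly feasible, and hence $\hat q_{\mathbf d}(\bar\lambda)-(v_s,0)\in\inte\cP^\ast$. By \eqref{eq:adjoint} and $G(\hat q_{\mathbf d}(\bar\lambda))\preceq\bar\lambda$, we obtain $\bar\lambda-v_s\in\inte\cX^\ast$. This contradicts the maximality of $s$.

For (ii), the feasible points $\lambda\succeq v$ form a nonempty compact set. Let $\hat\lambda$ maximize $\xi^\top\lambda$ on it, and put $\lambda':=G(\hat q_{\mathbf d}(\hat\lambda))$. By \eqref{eq:adjoint}, $\lambda'\succeq\hat\lambda$ and $\hat q_{\mathbf d}(\lambda')\succeq\hat q_{\mathbf d}(\hat\lambda)\succeq(\lambda',0)$. Thus $\lambda'$ lies in the same set, which forces $\lambda'=\hat\lambda$. By (i), $\hat\lambda$ is the greatest feasible point. It is the only maximizer because $\xi\in\inte\cX$.
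\end{proof}

\subsection{The Algorithm and Its Complexity}

Start with $\mathbf d=(1,\ldots,1)$, and perform the following steps.
\begin{enumerate}
\item[1)] Solve \eqref{eq:program}. If it is unbounded, report $\rho_\star(\theta)>R$ and stop. Otherwise, let $\hat\lambda$ be the maximizer and set $z_j:=F_j^\top\hat\lambda$.
\item[2)] For each $j$ with $h_j(d_j,z_j)<\hat\psi_j(z_j)$, replace $d_j$ by a maximizer of $h_j(\cdot,z_j)$ over $D$. If $\mathbf d$ has changed, return to Step~1.
\item[3)] Set $\hat\rho:=\sum_j\bar w_j\hat\psi_j(z_j)$. If $\hat\rho>R$, or if $\theta z_j>1/2$ for some IG disturbance, report $\rho_\star(\theta)>R$. Otherwise, return the stationary policy $\hat\pi$ with decision rule $a(\cdot\,;\hat q_{\mathbf d}(\hat\lambda))$.
\end{enumerate}

\begin{theorem}\label{thm:algorithm}
Under Assumption~\ref{ass:main}, the algorithm stops after solving at most $1+5n_wK/\sqrt\eps$ programs \eqref{eq:program}, with $K$ given by \eqref{eq:K}. If it reports $\rho_\star(\theta)>R$, this statement is true. If it returns $\hat\pi$, then
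\[
J_{\theta/(1+\eps)}^{\hat\pi}(x)\leq\hat\rho\leq\min\{R,\rho_\star(\theta)\},\qquad x\in\cX.
\]
In particular, it solves Problem~\ref{prob:gap}.
\end{theorem}
\begin{proof}
We first prove the following invariant: at each execution of Step~1, there is a strictly feasible $v$ that lies below every supersolution of $\Phi_\theta$. Initially, $v=0$ has this property, since $\hat q_{\mathbf d}(0)=c$.

Suppose that the invariant holds, and let $\bar\lambda$ be a supersolution. Then $\hat q_{\mathbf d}(\bar\lambda)\preceq q_\theta(\bar\lambda)$, so $G(\hat q_{\mathbf d}(\bar\lambda))\preceq\Phi_\theta(\bar\lambda)\preceq\bar\lambda$. By Lemma~\ref{lem:comparison}, the program is bounded and
\begin{equation}\label{eq:below}
\hat\lambda\preceq\bar\lambda .
\end{equation}
Hence a report in Step~1 is correct. Now suppose that Step~2 changes $\mathbf d$ to $\mathbf d'$. For $s\in(0,1)$, the point $v':=(1-s)\hat\lambda+sv$ is strictly feasible for $\mathbf d$ and lies below every supersolution. Each changed term $h_j$ increases strictly at $\hat\lambda$, so $\hat q_{\mathbf d'}(v')\succeq\hat q_{\mathbf d}(v')$ for small $s$. For such $s$, the point $v'$ is strictly feasible for $\mathbf d'$. This proves the invariant.

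We next count the programs. The point $\hat\lambda$ is feasible for $\mathbf d'$. By Lemma~\ref{lem:comparison}(ii), the successive maximizers are nondecreasing, and so are the numbers $z_j$. The current $d_j$ maximizes $h_j(\cdot,z)$ for some $z\leq z_j$, where $z=0$ for the initial value. If it is replaced by $d_j'$, then $h_j(d_j',\cdot)-h_j(d_j,\cdot)$ is nonpositive at $z$ and positive at $z_j$. Therefore $d_j'>d_j$. Each coordinate thus changes at most $|D|-1$ times, which gives the stated bound.

We finally consider Step~3. If $\rho_\star(\theta)<\infty$, then \eqref{eq:below} with $\bar\lambda=\lambda_\star$ gives $\hat\lambda\in\mathcal D_\theta$ and $\hat\rho\leq\rho_\star(\theta)$. Hence a report in Step~3 is correct, and $\hat\rho\leq\rho_\star(\theta)$ always holds. Suppose that $\hat\pi$ is returned. Since $h_j(d_j,z_j)=\hat\psi_j(z_j)\geq0$ for all $j$, we have $\hat\lambda=G(\hat q_{\mathbf d}(\hat\lambda))\succeq G(c)=\eta$. Lemma~\ref{lem:sandwich} then gives $\Gamma_{\theta'}(\hat\lambda)\leq\hat\rho$ and $q_{\theta'}(\hat\lambda)\preceq\hat q_{\mathbf d}(\hat\lambda)$. By \eqref{eq:onestep} and \eqref{eq:G}, under $\hat\pi$,
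\[
\cR_{\theta'}\bigl(c^\top\mathsf p_t+\hat\lambda^\top\mathsf x_{t+1}\mid\mathsf x_t\bigr)
\leq\hat\rho+\hat q_{\mathbf d}(\hat\lambda)^\top\mathsf p_t
=\hat\rho+\hat\lambda^\top\mathsf x_t .
\]
The tower property and $\hat\lambda^\top\mathsf x_N\geq0$ bound the $N$-stage cost by $N\hat\rho+\hat\lambda^\top x$. Dividing by $N$ gives the bound on $J_{\theta'}^{\hat\pi}$, and Proposition~\ref{prop:converse} gives $\rho_\star(\theta')\leq R$.
\end{proof}

The cone and its dimension enter the number of programs only through the logarithm \eqref{eq:K}. No stability margin is required.

\begin{corollary}\label{cor:time}
For positive systems with rational data, Problem~\ref{prob:gap} can be solved in time $\eps^{-1/2}\poly(B)$.
\end{corollary}
\begin{proof}
Take $\xi=(1,\ldots,1)$. We have $K\leq\poly(B)$. Each element of $D$ has $O(K)$ bits, and each $\hat\cI_j(d)$ can be computed in polynomial time. The upper envelope of the lines $h_j(d,\cdot)$, whose slopes are already sorted, is computed once with $O(|D|)$ arithmetic operations. Step~2 is then a binary search. Since $\cP^\ast=\{q:q_x\geq E^\top|q_u|\}$, problem \eqref{eq:program} is a linear program of size $\poly(B)$. It depends on earlier iterations only through $\mathbf d$, so bit lengths do not accumulate.
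\end{proof}

\section{Jumps of the Optimal Cost and Their Consequences}

We now construct hard positive systems with one disturbance, which may be either Poisson or IG. We omit its index.

\subsection{Routing Networks}

A \emph{network} is a directed graph on the nodes $1,\ldots,n_x$ in which every arc leads to a larger node and every node is reachable from the entry node $1$. Each arc $(i,j)$ has a real cost $b_{ij}$. There are three kinds of nodes. An \emph{exit} has no outgoing arcs, a real cost $b_i$, and a reproduction mean $\alpha_i\in(0,1)$. A \emph{splitter} has outgoing arcs with positive weights $\sigma_{ij}$ that sum to one. A \emph{switch} has two outgoing arcs. Define, by backward induction,
\begin{equation}\label{eq:V}
V_i(y):=
\begin{cases}
b_i+\alpha_iy,&i\text{ an exit},\\
\sum_j\sigma_{ij}\bigl(b_{ij}+V_j(y)\bigr),&i\text{ a splitter},\\
\min_j\bigl(b_{ij}+V_j(y)\bigr),&i\text{ a switch},
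\end{cases}
\end{equation}
where $j$ ranges over the successors of $i$. We say that the network \emph{realizes} $V:=V_1$. A \emph{route} is a path from the entry to an exit. Its cost is the sum of its arc costs and the cost of its exit.

A network whose costs are all positive defines a positive system. The state $x^{(i)}$ is the amount of work at node $i$. In one step, a splitter forwards its content according to its weights, and an exit discards its content. A switch has an input with $|u^{(i)}|\leq x^{(i)}$ and sends $(x^{(i)}\pm u^{(i)})/2$ along its two arcs. Each unit of work pays the cost of the arc or exit that it uses. New work arrives at node $1$, in a random amount with mean $1+\sum_i\alpha_ix^{(i)}$, where the sum runs over the exits. Assumption~\ref{ass:main} holds for this system.

Let $\chi(y):=\log(1+y)$ in the Poisson case and $\chi(y):=y-y^2/2$ in the IG case, and set $\chi_\theta(y):=\chi(\theta y)/\theta$. For $y\geq0$, this function is nonincreasing in $\theta$. For $y,z\geq0$, the inequality $z\leq\chi_\theta(y)$ implies $\psi_\theta(z)\leq y$. Moreover, $\chi_\theta(\psi_\theta(z))=z$ whenever $\psi_\theta(z)$ is finite.

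\begin{lemma}\label{lem:scalar}
For a network with positive costs, every $\theta>0$, and every initial state $x$,
\[
J_\theta^\star(x)=\rho_\star(\theta)=\min\{y\geq0:\ V(y)\leq\chi_\theta(y)\}.
\]
\end{lemma}
\begin{proof}
Without noise, the network is empty after $n_x$ steps, so Proposition~\ref{prop:converse} gives the first equality. The entries of $\Phi_\theta(\lambda)$ are the right-hand sides of \eqref{eq:V}, with $V_j(y)$ replaced by $\lambda^{(j)}$ and with $y=\psi_\theta(\lambda^{(1)})=\Gamma_\theta(\lambda)$. If $\lambda$ is a supersolution, backward induction gives $\lambda^{(i)}\geq V_i(y)$ for this $y$. Hence $V(y)\leq\lambda^{(1)}=\chi_\theta(y)$. Conversely, let $y\geq0$ satisfy $V(y)\leq\chi_\theta(y)$, and put $\lambda^{(i)}:=V_i(y)$. Then $\psi_\theta(\lambda^{(1)})\leq y$, so $\lambda$ is a supersolution with $\Gamma_\theta(\lambda)\leq y$.
\end{proof}

Consider a single line $\alpha y+b$ with $\alpha\in(0,1)$ and $b>0$. The function $\chi(v)-\alpha v$ is maximal at $v=(1-\alpha)/\alpha$ in the Poisson case and at $v=1-\alpha$ in the IG case. Therefore $\alpha y+b\leq\chi_\theta(y)$ has a solution $y\geq0$ if and only if
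\begin{equation}\label{eq:threshold}
\theta\leq\frac{(1-\alpha)^2}{2b}\,\omega(1-\alpha),\qquad
\omega(s):=
\begin{cases}
\sum_{k\geq0}2s^k/(k+2),&\text{Poisson},\\
1,&\text{IG}.
\end{cases}
\end{equation}
We call this bound on $\theta$ the \emph{threshold} of the line. The function $\omega$ is nondecreasing, and $1\leq\omega(s)\leq1+2s$ for $0\leq s\leq1/2$.

The smallest solution $y$ is nondecreasing and continuous in $\theta$, up to and including the threshold. Indeed, left continuity holds because the inequality is preserved under limits. Below the threshold, concavity shows that points just above the smallest solution satisfy the inequality strictly, which gives right continuity. In particular, the cost is still finite at the threshold, and this is what produces jumps.

\begin{example}\label{ex:jump}
Take an IG disturbance and a network with one switch and two exits that realizes $\min\{1+3y/4,\ 8+y/4\}$. Lemma~\ref{lem:scalar} gives
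\[
\rho_\star(\theta)=\frac{8}{1+\sqrt{1-32\theta}}\quad\text{for }\theta\leq\frac1{32},
\qquad
\rho_\star(\theta)=\frac{64/3}{1+\sqrt{1-256\theta/9}}\quad\text{for }\frac1{32}<\theta\leq\frac9{256},
\]
and $\rho_\star(\theta)=\infty$ for larger $\theta$. At $\theta=1/32$, the cheap route breaks down and the optimal cost jumps from $8$ to $16$. This cannot happen with bounded stage costs, for which $\theta J_\theta^\star(x)$ is Lipschitz in $\theta$.
\end{example}

In the constructions below, it is convenient to allow costs of either sign. The following form of Johnson's reweighting \cite{Johnson} restores positivity.

\begin{lemma}\label{lem:positive}
Suppose that every route costs at least $b_0>0$. In polynomial time, the costs can be changed so that each is at least $b_0/n_x$, while $V$ and the costs of all routes remain the same.
\end{lemma}
\begin{proof}
Let $\phi_i$ be the length of a shortest path from $1$ to $i$ for the arc lengths $b_{ij}-b_0/n_x$. Replace $b_{ij}$ by $b_{ij}+\phi_i-\phi_j$, which is at least $b_0/n_x$. Replace each exit cost $b_i$ by $b_i+\phi_i$, which is at least $b_0-(n_x-1)b_0/n_x$. The changes cancel along every route. By backward induction, $V_i$ becomes $V_i+\phi_i$, and $\phi_1=0$.
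\end{proof}

\subsection{Networks with Prescribed Jumps}

Fix an integer $M\geq1$ and a rational number $\delta$ with $0<\delta\leq1/(8M)$. For $t\in[M,2M]$ and a nonempty finite set $T\subseteq[M,2M]$, define
\begin{equation}\label{eq:lines}
\ell_t(y):=(1-2\delta t)y+\delta t^2=y-\delta y^2+\delta(y-t)^2,\qquad \ell_T:=\min_{t\in T}\ell_t .
\end{equation}
A single exit realizes $\ell_t$. The next lemma is an exact version, for arithmetic progressions, of the doubling of linear pieces in \cite{HrubesYehudayoff,Hundrieser}.

\begin{lemma}\label{lem:progression}
Let $T\subseteq[M,2M]$ be a nonempty arithmetic progression of integers. In time polynomial in the bit lengths of $M$ and $\delta$, one can construct a network with $O(\log 2M)$ nodes that realizes $\ell_T$. Its reproduction means lie in $[1-4\delta M,1-2\delta M]$, and its route costs lie in $[\delta M^2/2,4\delta M^2]$.
\end{lemma}
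\begin{proof}
The case $|T|\leq2$ is immediate. Suppose next that $T$ has $2^k+1$ elements, $k\geq1$, and runs from $t_0$ to $t_0+H$. For $i\geq1$, put $H_i:=2^{-i}H$. Let $\mathcal E_i$ and $\mathcal O_i$ consist of the points $t_0+jH_i$, $0\leq j\leq2^i$, with $j$ even and odd, respectively. We claim that
\begin{equation}\label{eq:doubling}
\ell_{\mathcal E_{i+1}}=\min\{\ell_{\mathcal E_i},\ell_{\mathcal O_i}\},\qquad
\ell_{\mathcal O_{i+1}}=\tfrac12\bigl(\ell_{\mathcal E_i}+\ell_{\mathcal O_i}\bigr)-\tfrac14\delta H_i^2 .
\end{equation}
The first identity holds because $\mathcal E_{i+1}=\mathcal E_i\cup\mathcal O_i$. For the second, fix $y$, and let $[t,t+H_i]$ be a cell of the grid $\mathcal E_i\cup\mathcal O_i$ nearest to $y$. One endpoint is a nearest point to $y$ in $\mathcal E_i$, and the other is a nearest point in $\mathcal O_i$. The midpoint is a nearest point in $\mathcal O_{i+1}$. The identity now follows from \eqref{eq:lines} and
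\[
\tfrac12\bigl((y-t)^2+(y-t-H_i)^2\bigr)=(y-t-H_i/2)^2+H_i^2/4 .
\]

Three exits and one switch provide $\ell_{\mathcal E_1}$ and $\ell_{\mathcal O_1}$. By \eqref{eq:doubling}, each further level needs one switch with zero arc costs and one splitter with arc costs $-\delta H_i^2/4$. After level $k$, a last switch realizes $\ell_{\mathcal E_{k+1}}=\ell_T$. The exit costs lie in $[\delta M^2,4\delta M^2]$. The arcs of a route subtract at most $\delta\sum_{i\geq1}H_i^2/4\leq\delta M^2/12$.

Finally, a progression with at least three elements is the union of its first and its last $2^k+1$ elements, for a suitable $k\geq1$. One more switch joins the two networks.
\end{proof}

A switch forms the union of two sets $T$. We now show that a splitter, combined with risk aversion, detects their intersection. For an integer $m\geq2$, set
\begin{equation}\label{eq:parameters}
\eps:=\frac1{400mM^2},\quad
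\beta:=\eps M^2,\quad
\delta:=\begin{cases}\eps/(8M),&\text{Poisson},\\1/(8M),&\text{IG},\end{cases}\quad
\theta_+:=\frac{2\delta}{1+\eps},\quad
\theta_-:=\frac{\theta_+}{1+\eps}.
\end{equation}

\begin{proposition}\label{prop:jumps}
Let $T_1,\ldots,T_m$ be nonempty subsets of $\{M,\ldots,2M-1\}$, and let $Z$ be their intersection. With the parameters \eqref{eq:parameters}, suppose that a network with positive costs realizes
\begin{equation}\label{eq:target}
V=\delta\beta+\frac1m\sum_{j=1}^m\ell_{T_j}.
\end{equation}
\begin{enumerate}
\item[(i)] If $Z=\varnothing$, then $\rho_\star(\theta_-)=\infty$. Otherwise, $\rho_\star(\theta_+)\leq2M$.
\item[(ii)] The function $\rho_\star:[\theta_-,\infty)\to[0,\infty]$ has exactly $|Z|$ discontinuities. All but the last are jumps of size at least $1/2$ between finite values.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\mathbf t\in T_1\times\cdots\times T_m$, let $\bar t$ be the mean of its entries, and let $\var\mathbf t:=m^{-2}\sum_{i<j}(t_i-t_j)^2$ be their variance. By \eqref{eq:lines}, $V$ is the minimum over all $\mathbf t$ of the lines
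\[
(1-2\delta\bar t\,)y+\delta\bigl(\bar t^{\,2}+\beta+\var\mathbf t\bigr).
\]
By \eqref{eq:threshold}, the threshold of such a line is
\[
\Theta(\mathbf t)=\frac{2\delta\,\omega(2\delta\bar t\,)}{1+(\beta+\var\mathbf t)/\bar t^{\,2}} .
\]
In both models, $1\leq\omega(2\delta\bar t\,)\leq1+\eps$.

We first discard the nonconstant tuples. Such a tuple has at least $m-1$ pairs of distinct integer entries. Hence $\var\mathbf t\geq1/(2m)$, and $\var\mathbf t/\bar t^{\,2}\geq50\eps$. It follows that $\Theta(\mathbf t)\leq2\delta(1+\eps)/(1+50\eps)<\theta_-$.

The constant tuples are $(t,\ldots,t)$ with $t\in Z$. Their thresholds $\theta_t$ increase strictly with $t$, and $\theta_t\geq2\delta/(1+\beta/M^2)=\theta_+$. For $\theta\in[\theta_-,\theta_t]$, let $y_t(\theta)$ be the smallest $y\geq0$ with $\ell_t(y)+\delta\beta\leq\chi_\theta(y)$. We claim that
\begin{equation}\label{eq:location}
|y_t(\theta)-t|<1/4 .
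\end{equation}
Write $y=y_t(\theta)$. Then $y\leq y_t(\theta_t)=v/\theta_t$, where $v$ is the maximizer given before \eqref{eq:threshold}. In the IG case, $v=2\delta t$. In the Poisson case, $v\leq2\delta t/(1-\eps/2)$. Since $\theta_t\geq\theta_+$, we obtain $y\leq4M$ in both cases. Next,
\[
\ell_t(y)\leq\chi_\theta(y)\leq\chi_{\theta_-}(y)\leq y-\theta_-y^2/2+\delta\eps y^2 .
\]
The last inequality is immediate in the IG case. In the Poisson case, it follows from $\log(1+s)\leq s-s^2/2+s^3/3$ and $\theta_-^2y/3\leq16\delta^2M/3\leq\delta\eps$. Using \eqref{eq:lines} and $\theta_-\geq2\delta(1-2\eps)$, we get
\[
(y-t)^2\leq3\eps y^2\leq48\eps M^2<1/16,
\]
which proves \eqref{eq:location}.

For $\theta\geq\theta_-$, Lemma~\ref{lem:scalar} now gives
\[
\rho_\star(\theta)=\min\{y_t(\theta):\ t\in Z,\ \theta_t\geq\theta\}.
\]
By \eqref{eq:location}, the minimum is attained at the smallest admissible $t$, if there is one. Both statements follow, because each $y_t$ is continuous and distinct elements of $Z$ differ by at least one.
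\end{proof}

\begin{corollary}\label{cor:jumps}
For either disturbance model and every $k\geq1$, there is a positive system with $O(k)$ states and one disturbance for which $\rho_\star$ has at least $2^k-1$ jumps between finite values.
\end{corollary}
\begin{proof}
Take $M=2^k$, $m=2$, and $T_1=T_2=\{M,\ldots,2M-1\}$. Add $\delta\beta$ to each exit cost of the network in Lemma~\ref{lem:progression}. Then apply Lemma~\ref{lem:positive} and Proposition~\ref{prop:jumps}.
\end{proof}

\subsection{Lower Bounds}

The following theorem shows that Corollary~\ref{cor:time} has the best possible exponent under SETH.

\begin{theorem}\label{thm:hardness}
Fix either disturbance model, and consider the positive systems with one disturbance that are defined by networks with rational data and positive costs.
\begin{enumerate}
\item[(i)] Deciding whether $\rho_\star(\theta)<\infty$ is NP-hard, and so is Problem~\ref{prob:gap}.
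\item[(ii)] Under SETH, Problem~\ref{prob:gap} cannot be solved in time $\eps^{-\gamma}\poly(B)$ for any $\gamma<1/2$.
\item[(iii)] Counting the discontinuities of $\rho_\star$ on a given half-line is \#P-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a CNF formula with $n\geq2$ variables, at least one clause, and no empty clause. Put $g:=\lceil2\log_2n\rceil$, and divide the variables into $r:=\lceil n/g\rceil$ nonempty blocks of size at most $g$. For one variable $v$ of each block, add the clause $v\vee\neg v$. This does not change the satisfying assignments. Let $m\geq2$ be the new number of clauses.

Let $p_1,\ldots,p_r$ be the $r$ smallest primes above $2^g$. Since $2^g\geq n^2$, the prime number theorem shows that they are smaller than $2^{g+1}\leq4n^2$ for all large $n$. Hence they can be found in polynomial time, and for large $n$ their product $M$ satisfies
\begin{equation}\label{eq:M}
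M\leq2^{(g+1)(n/g+1)}=2^{n+o(n)} .
\end{equation}

Read an assignment of block $i$ as a binary number, which is smaller than $p_i$, and call this number its code. Let $T_j$ consist of the integers $t\in\{M,\ldots,2M-1\}$ with the following property: for some $i$, the residue of $t$ modulo $p_i$ is the code of an assignment of block $i$ that makes a literal of clause $j$ true. Then $T_j$ is a nonempty union of at most $r2^g$ arithmetic progressions. The added clauses force all $r$ residues of an element of $Z=\bigcap_jT_j$ to be codes. By the Chinese remainder theorem, $Z$ is in bijection with the satisfying assignments.

Choose the parameters \eqref{eq:parameters}. Realize each progression by Lemma~\ref{lem:progression}, and realize each $\ell_{T_j}$ by joining these networks with switches of zero cost. Let the entry be a splitter that leads to the $m$ resulting networks, with weights $1/m$ and arc costs $\delta\beta$. This network realizes \eqref{eq:target}, and its route costs lie in $[\delta M^2/2,5\delta M^2]$. Lemma~\ref{lem:positive} makes all costs positive. The whole construction takes time polynomial in the length of the formula.

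Set $\theta=\theta_+$ and $R=2M$. By Proposition~\ref{prop:jumps}(i), $\rho_\star(\theta)\leq R$ if the formula is satisfiable. Otherwise, $\rho_\star(\theta/(1+\eps))=\rho_\star(\theta)=\infty$. Thus both problems in (i) decide satisfiability. Proposition~\ref{prop:jumps}(ii) gives (iii).

Finally, suppose that an algorithm as in (ii) exists, where we may assume $\gamma>0$. For a $k$-CNF formula with fixed $k$ and no repeated clauses, $m$ and $B$ are polynomial in $n$. By \eqref{eq:M}, satisfiability is then decided in time
\[
(400mM^2)^\gamma\poly(n)\leq2^{2\gamma n+o(n)} .
\]
The constant $2\gamma<1$ does not depend on $k$, which contradicts SETH.
\end{proof}

\begin{remark}\label{rem:conditioning}
In the IG case, the hard systems are far from instability in the mean. All reproduction means lie in $[1/2,3/4]$. Under every policy, a unit of work therefore generates at most $3/4$ of a unit on average. After dividing the costs by $\delta M^2$ and multiplying $\theta$ by the same number, all arc and exit costs lie in $[1/(2n_x),5]$, and the risk parameter is $1/(32(1+\eps))$. In our Poisson instances, by contrast, the reproduction means are exponentially close to one.
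\end{remark}

\begin{remark}\label{rem:NP}
For positive systems with one IG disturbance, finiteness of $\rho_\star(\theta)$ is NP-complete. Indeed, a supersolution exists if and only if there are $\lambda\geq0$, $y\geq0$, and a diagonal sign matrix $S$ such that
\[
\lambda\geq q_x-E^\top Sq_u,\qquad F_1^\top\lambda-y+\theta y^2/2\leq0,\qquad\text{where }q=c+L^\top\lambda+W_1y .
\]
Given $S$, this is decided by one convex quadratic program, which can be solved exactly in polynomial time \cite{KTK}.
\end{remark}

\section{Connection to Min-Polynomial Equations}

A \emph{monotone min-polynomial system} is an equation $v=P(v)$ in which each entry of $P$ is a minimum of polynomials with nonnegative rational coefficients \cite{EGKS,ESY}. The following corollary shows that, unless $\mathrm P=\mathrm{NP}$, the normalization of the coefficients in the polynomial-time result of \cite{ESY} cannot be dropped, even when there is only one nonlinear term.

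\begin{corollary}\label{cor:mps}
Consider monotone min-polynomial systems whose only nonlinear monomial is one square in one equation. Deciding whether a nonnegative solution exists is NP-hard. It is also NP-hard to approximate the least nonnegative solution within any fixed additive error smaller than $1/2$, even if that solution is known to exist and to have all entries in $[0,1]$.
\end{corollary}
\begin{proof}
Take the IG network from the proof of Theorem~\ref{thm:hardness}. Regard \eqref{eq:V} as equations in the unknowns $V_1,\ldots,V_{n_x},y$, and add the equation $y=V_1+\theta_+y^2/2$. Nonnegative solutions correspond to nonnegative roots of $V(y)=\chi_{\theta_+}(y)$. Since $V(0)>0$, the minimum in Lemma~\ref{lem:scalar}, when finite, is the smallest such root. Hence a solution exists if and only if the formula is satisfiable.

For the second claim, let $Y\geq4M$, and replace the added equation by $y=\min\{Y,\,V_1+\theta_+y^2/2\}$. If the formula is satisfiable, the least solution has $y\leq2M$. Otherwise, the only solution has $y=Y$. In both cases, $V_i\leq3Y/4+5\delta M^2\leq Y$. Divide all unknowns by $Y$, and choose $Y/M$ to be a sufficiently large constant.
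\end{proof}

\section{Conclusion}

For positive systems with strictly positive costs and Poisson or IG disturbances, risk aversion turns a linear program into an NP-hard problem, although the value functions remain affine. Unless $\mathrm P=\mathrm{NP}$, this rules out any convex formulation for $\theta>0$ that could be constructed and solved in time polynomial in the data length and $\log(1/\eps)$. Under Assumption~\ref{ass:main}, on any proper cone, a cost budget can still be tested with $O(n_w\eps^{-1/2})$ conic programs, up to a logarithmic factor. Under SETH, the exponent of $\eps$ in the resulting running time is optimal for positive systems. We have not determined whether the linear dependence on $n_w$ is necessary. Disturbances that are not finite sums of independent scalar terms, such as Wishart disturbances combined with jumps, also remain to be studied.

\appendices
\section{Proof of Proposition~\ref{prop:converse}}

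\begin{proof}
By (F2), it suffices to treat the case in which there is no supersolution. Define $\nu_0:=0$ and $\nu_{N+1}:=G(c+L^\top\nu_N)$, so that $\nu_N^\top x$ is the optimal $N$-stage cost of the noise-free system.

Suppose that $J_\theta^\star(x)<\infty$ for some $x$. Then some policy has a finite $N$-stage cost from $x$ for every $N$. If $\lambda_N$ were the first iterate in (F1) outside $\mathcal D_\theta$, conditioning on the first step would bound the $(N+1)$-stage cost of this policy from below by $\cR_\theta(\lambda_N^\top\mathsf x_1)$. This quantity is infinite, because all $\bar w_j$ are positive. Hence all iterates are defined.

By (F1), the nondecreasing sequence $\Gamma_\theta(\lambda_N)$ has bounded averages, so it is bounded. Thus every sequence $\psi_{j,\theta}(F_j^\top\lambda_N)$ is bounded. Since $c\in\inte\cP^\ast$, there is a constant $C\geq1$ such that
\[
c+L^\top\lambda_N\preceq q_\theta(\lambda_N)\preceq Cc+L^\top\lambda_N,\qquad N\geq0 .
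\]
Order preservation and homogeneity of $G$ give $\nu_N\preceq\lambda_N\preceq C\nu_N$ by induction. If $(\nu_N)$ were bounded, the nondecreasing sequence $(\lambda_N)$ would converge to a fixed point in the closed set $\mathcal D_\theta$, which we have excluded. We conclude that $(\nu_N)$ is unbounded whenever $J_\theta^\star$ is finite at some state. This proves the second assertion.

For the first assertion, suppose that $\sup_xJ_\theta^\star(x)<\infty$. By (F1) and $\nu_N\preceq\lambda_N$, the quantity $\limsup_N\nu_N^\top x/N$ is bounded on the cone $\cX$. It is therefore zero, and $\nu_N/N\to0$. Choose $N_0\geq1$ with $\nu_{N_0}\preceq(N_0/2)\eta$. From any $x\neq0$, an optimal noise-free trajectory of length $N_0$ costs at most $(N_0/2)\eta^\top x$, and its stage costs are at least $\eta^\top x_t$. Hence $\eta^\top x_t\leq\eta^\top x/2$ for some $t$ with $0<t<N_0$. Restart the construction at that state, and use the zero input if the origin is reached. The total cost is at most $N_0\eta^\top x$. Thus $\nu_N\preceq N_0\eta$ for all $N$, which contradicts the unboundedness of $(\nu_N)$.
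\end{proof}

\begin{thebibliography}{99}

\bibitem{Rantzer}
A.~Rantzer, ``Explicit solution to Bellman equation for positive systems with linear cost,'' in \emph{Proc. 61st IEEE Conf. Decis. Control}, 2022, pp. 6154--6155.

\bibitem{LiRantzer}
Y.~Li and A.~Rantzer, ``Exact dynamic programming for positive systems with linear optimal cost,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~12, pp. 8738--8750, 2024.

\bibitem{PatesRantzer}
R.~Pates and A.~Rantzer, ``Optimal control on positive cones,'' in \emph{Proc. 63rd IEEE Conf. Decis. Control}, 2024, pp. 992--997.

\bibitem{Source}
M.~Al~Ahdab and J.~Leth, ``Risk-sensitive stochastic optimal control on positive cones,'' arXiv:2611.06887, 2026.

\bibitem{GloverDoyle}
K.~Glover and J.~C. Doyle, ``State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity,'' \emph{Syst. Control Lett.}, vol.~11, no.~3, pp. 167--172, 1988.

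\bibitem{GahinetApkarian}
P.~Gahinet and P.~Apkarian, ``A linear matrix inequality approach to $H_\infty$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol.~4, pp. 421--448, 1994.

\bibitem{Akian}
M.~Akian, S.~Gaubert, J.~Grand-Cl\'ement, and J.~Guillaud, ``The operator approach to entropy games,'' arXiv:1904.05151, 2019.

\bibitem{Baier}
C.~Baier, K.~Chatterjee, T.~Meggendorfer, and J.~Piribauer, ``Entropic risk for turn-based stochastic games,'' arXiv:2307.06611, 2023.

\bibitem{MannorTsitsiklis}
S.~Mannor and J.~N. Tsitsiklis, ``Mean-variance optimization in Markov decision processes,'' arXiv:1104.5601, 2011.

\bibitem{EGKS}
J.~Esparza, T.~Gawlitza, S.~Kiefer, and H.~Seidl, ``Approximative methods for monotone systems of min-max-polynomial equations,'' in \emph{Proc. ICALP}, 2008.

\bibitem{ESY}
K.~Etessami, A.~Stewart, and M.~Yannakakis, ``Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations,'' arXiv:1202.4798, 2012.

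\bibitem{SEY}
A.~Stewart, K.~Etessami, and M.~Yannakakis, ``Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata,'' arXiv:1302.3741, 2013.

\bibitem{Chatterjee}
K.~Chatterjee, R.~Luo, R.~Saona, and J.~Svoboda, ``Linear equations with min and max operators: Computational complexity,'' in \emph{Proc. AAAI}, 2025, arXiv:2412.12228.

\bibitem{PardalosVavasis}
P.~M. Pardalos and S.~A. Vavasis, ``Quadratic programming with one negative eigenvalue is NP-hard,'' \emph{J. Global Optim.}, vol.~1, pp. 15--22, 1991.

\bibitem{Vavasis}
S.~A. Vavasis, ``Approximation algorithms for indefinite quadratic programming,'' \emph{Math. Program.}, vol.~57, pp. 279--311, 1992.

\bibitem{GawlitzaSeidl}
T.~Gawlitza and H.~Seidl, ``Precise relational invariants through strategy iteration,'' in \emph{Proc. Computer Science Logic}, 2007.

\bibitem{Rote}
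G.~Rote, ``The convergence rate of the sandwich algorithm for approximating convex functions,'' \emph{Computing}, vol.~48, pp. 337--361, 1992.

\bibitem{HrubesYehudayoff}
P.~Hrube\v{s} and A.~Yehudayoff, ``Shadows of Newton polytopes,'' in \emph{Proc. 36th Comput. Complexity Conf.}, 2021, pp. 9:1--9:23.

\bibitem{Hundrieser}
S.~Hundrieser, I.~Kong, and J.~Schmidt-Hieber, ``Hyper input convex neural networks for shape constrained learning and optimal transport,'' arXiv:2604.26942, 2026.

\bibitem{StockmeyerMeyer}
L.~J. Stockmeyer and A.~R. Meyer, ``Word problems requiring exponential time,'' in \emph{Proc. 5th ACM Symp. Theory Comput.}, 1973, pp. 1--9.

\bibitem{ImpagliazzoPaturi}
R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol.~62, pp. 367--375, 2001.

\bibitem{Johnson}
D.~B. Johnson, ``Efficient algorithms for shortest paths in sparse networks,'' \emph{J. ACM}, vol.~24, pp. 1--13, 1977.

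\bibitem{KTK}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan, ``The polynomial solvability of convex quadratic programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~20, no.~5, pp. 223--228, 1980.

\end{thebibliography}

\end{document}
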